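# Lower Bounds on the Bias of Linear-Equality-Constrained Least-Squares Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine when the exponentially weighted constrained least-squares (CLS) algorithm is unbiased at the steady state, without replacing the sample covariance matrix by its mean. For independent and identically distributed (i.i.d.) input satisfying Carleman's moment condition, there are two cases as the forgetting factor $\lambda$ tends to one. If the input is elliptically symmetric up to sign, the bias is zero. Otherwise, for almost every set of constraints, it is asymptotic to a nonzero multiple of $(1-\lambda)^t$, where $2t+2$ is the lowest even degree at which the input moments are not elliptical. We calculate this multiple and show that relaxing the constraints by the method of weighting cannot reduce its covariance-weighted norm. For i.i.d. input from a finite alphabet, we prove that CLS is biased on an open set of constraints at every $\lambda$. We also construct inputs whose bias decays as any power of $1-\lambda$ between zero and one and, when the constraints leave one free parameter, non-elliptical inputs that are unbiased at finitely many prescribed values of $\lambda$.

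## I. INTRODUCTION

ADAPTIVE filters with linear equality constraints are used in beamforming, multiuser detection, and system identification. The underlying system often violates the constraints. The filter then estimates the best feasible approximation of the system, and its residual depends on the input. Hence, the usual proof that least-squares estimates are unbiased does not apply.

The constrained least mean-square algorithm was introduced in [2], and a fast recursive CLS algorithm in [3]. In [1], Arablouei and Doğançay analyze CLS through a relaxed algorithm, rCLS, which comes from the method of weighting [4]. Approximating the sample covariance matrix by its expectation, they find CLS to be asymptotically unbiased for every temporally independent input.

Exact distributions of sample-covariance array processors are known for Gaussian and elliptically contoured data [5], [6]. For general data, least squares on $n$ equally weighted samples has a bias of order $1/n$ with a known coefficient [7], [8]. In [9], an example with substantial bias is given, and the bias is removed by changing the sampling scheme. These works do not identify the inputs for which the bias vanishes. The closest characterization that we know of is due to Eaton [10]: a random vector is spherical if each of its projections has zero conditional mean given any orthogonal projection. That hypothesis concerns entire regression functions, whereas ours concerns only the mean of an estimator.

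In this paper, we find how far the unbiasedness statement of [1] can be made exact. Under Carleman's condition, it holds for all $\lambda$ near one only for i.i.d. inputs that are elliptical up to sign. For every other such input and almost all constraints, we obtain the exact order and leading coefficient of the bias, and no choice of the rCLS weight improves on them (Theorems 1–3). For finite alphabets, no value of $\lambda$ makes CLS unbiased for all constraints (Theorem 4). The expansion uses Lindeberg's replacement method [11]. The finite-alphabet result uses the Fourier coefficients of the bias along a circle of constraints.

## II. ALGORITHMS

The input $\mathbf{x}_n\in\mathbb{R}^L$ and the output are related by

$$y_n=\mathbf{x}_n^\top\mathbf{h}+v_n \tag{1}$$

where $v_n$ is noise. The constraints are $\mathbf{C}^\top\mathbf{w}=\mathbf{f}$, where $\mathbf{C}\in\mathbb{R}^{L\times K}$ has rank $K$ and $1\le K<L$. Let $J=L-K$, and let the columns of $\mathbf{U}\in\mathbb{R}^{L\times J}$ span the null space of $\mathbf{C}^\top$.

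For $0<\lambda<1$, set $\boldsymbol{\Phi}_n=\lambda\boldsymbol{\Phi}_{n-1}+\mathbf{x}_n\mathbf{x}_n^\top$ and $\mathbf{p}_n=\lambda\mathbf{p}_{n-1}+y_n\mathbf{x}_n$. The rCLS estimate with weight $\mu\ge0$ is

$$\mathbf{w}_n=(\boldsymbol{\Phi}_n+\mu\mathbf{C}\mathbf{C}^\top)^{-1}(\mathbf{p}_n+\mu\mathbf{C}\mathbf{f}). \tag{2}$$

Its limit as $\mu\to\infty$ is the CLS estimate, which we treat as the case $\mu=\infty$. With $\mathbf{R}=E[\mathbf{x}_n\mathbf{x}_n^\top]$, the optimal feasible filter and its misfit are

$$\mathbf{g}=\mathbf{h}+\mathbf{R}^{-1}\mathbf{C}(\mathbf{C}^\top\mathbf{R}^{-1}\mathbf{C})^{-1}(\mathbf{f}-\mathbf{C}^\top\mathbf{h}),\qquad \mathbf{e}=\mathbf{h}-\mathbf{g}. \tag{3}$$

Throughout, $L$, $K$, and $\mathbf{h}$ are fixed. "Almost every" refers to Lebesgue measure on the pairs $(\mathbf{C},\mathbf{f})$.

## III. PRE-ANALYSIS

In this section, we give the assumptions, define the bias, and prepare the estimates needed later.

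### A. Assumptions

*A1*: The inputs are i.i.d. copies of a zero-mean vector $\mathbf{x}$ with positive-definite covariance $\mathbf{R}$.

*A2*: The noise is i.i.d. with zero mean and finite variance, and is independent of the inputs.

These are the first two assumptions of [1], with identical distributions added so that a steady state exists.

We call $\mathbf{x}$ *elliptical up to sign* if the law of $\sigma\mathbf{R}^{-1/2}\mathbf{x}$ is orthogonally invariant, where $\sigma$ is an independent uniform sign. We call $\mathbf{x}$ *$t$-elliptical* if $E[\|\mathbf{x}\|^{2t}]<\infty$ and there are constants $c_j$ such that

$$E[(\boldsymbol{\theta}^\top\mathbf{x})^{2j}]=c_j(\boldsymbol{\theta}^\top\mathbf{R}\boldsymbol{\theta})^j\quad\text{for all }\boldsymbol{\theta}\text{ and }j=1,\dots,t.$$

Every input is 1-elliptical. The input has *order* $t$ if it is $t$-elliptical, has $E[\|\mathbf{x}\|^{2t+2}]<\infty$, and is not $(t+1)$-elliptical.

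### B. Steady-State Bias

From now on, we index the data by age, so that $\mathbf{x}_0$ is the latest input. Define

$$a_k=(1-\lambda)\lambda^k,\qquad \nu=(1-\lambda)\mu,\qquad \boldsymbol{\Phi}=\sum_{k\ge0}a_k\mathbf{x}_k\mathbf{x}_k^\top.$$

The matrix $\boldsymbol{\Phi}$ is almost surely finite and positive-definite. Let

$$\mathbf{P}(\boldsymbol{\Phi})=\begin{cases}(\boldsymbol{\Phi}+\nu\mathbf{C}\mathbf{C}^\top)^{-1},&\nu<\infty,\\ \mathbf{U}(\mathbf{U}^\top\boldsymbol{\Phi}\mathbf{U})^{-1}\mathbf{U}^\top,&\nu=\infty,\end{cases}$$

the second expression being the limit of the first. Since $\mathbf{C}^\top\mathbf{g}=\mathbf{f}$, (1) and (2) show that $\mathbf{w}_n-\mathbf{g}$ converges in distribution to $\mathbf{P}(\boldsymbol{\Phi})(\boldsymbol{\Phi}\mathbf{e}+\sum_k a_kv_k\mathbf{x}_k)$. The noise term has zero mean given the inputs. We therefore define the *bias* by

$$\mathbf{b}=E[\mathbf{d}(\boldsymbol{\Phi})],\qquad \mathbf{d}(\boldsymbol{\Phi})=\mathbf{P}(\boldsymbol{\Phi})\boldsymbol{\Phi}\mathbf{e}. \tag{4}$$

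It equals $\lim_n E[\mathbf{w}_n-\mathbf{g}]$ whenever the mean-square deviation stays bounded. We show below that it exists for all $\lambda$ close to one.

Multiplying $\mathbf{x}$ and $\mathbf{C}$ by $\mathbf{R}^{-1/2}$, and all filters by $\mathbf{R}^{1/2}$, leaves the algorithms unchanged. Thus, *we take $\mathbf{R}=\mathbf{I}$* unless stated otherwise. In the original coordinates, $\|\mathbf{b}\|$ means $(\mathbf{b}^\top\mathbf{R}\mathbf{b})^{1/2}$.

Let $\boldsymbol{\Pi}$ be the orthogonal projector onto the null space of $\mathbf{C}^\top$, and let $\mathbf{A}=\mathbf{P}(\mathbf{I})$. Then $\boldsymbol{\Pi}\mathbf{A}=\mathbf{A}\boldsymbol{\Pi}=\boldsymbol{\Pi}$, and $\mathbf{A}=\boldsymbol{\Pi}$ for CLS. As $\mathbf{f}$ varies, $\mathbf{e}$ runs through all vectors with $\boldsymbol{\Pi}\mathbf{e}=\mathbf{0}$.

The following relations hold for every $\nu\in[0,\infty]$. Since $\mathbf{0}\preceq\mathbf{P}\preceq\boldsymbol{\Phi}^{-1}$,

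$$\|\mathbf{d}(\boldsymbol{\Phi})\|\le\|\boldsymbol{\Phi}^{-1}\|^{1/2}(\mathbf{e}^\top\boldsymbol{\Phi}\mathbf{e})^{1/2}. \tag{5}$$

If $(1+\delta)^{-1}\mathbf{I}\preceq\boldsymbol{\Phi}\preceq(1+\delta)\mathbf{I}$ with $0<\delta\le1$, then

$$(1+\delta)^{-1}\mathbf{A}\preceq\mathbf{P}\preceq(1+\delta)\mathbf{A},\qquad \|\mathbf{d}(\boldsymbol{\Phi})-\mathbf{A}\mathbf{e}\|\le3\delta\|\mathbf{e}\|. \tag{6}$$

The Sherman–Morrison formula gives

$$\mathbf{d}(\boldsymbol{\Phi}+\mathbf{z}\mathbf{z}^\top)=\mathbf{d}(\boldsymbol{\Phi})+\frac{\mathbf{P}\mathbf{z}\mathbf{z}^\top[\mathbf{e}-\mathbf{d}(\boldsymbol{\Phi})]}{1+\mathbf{z}^\top\mathbf{P}\mathbf{z}}. \tag{7}$$

The reflection $\mathbf{H}=\mathbf{I}-2\boldsymbol{\Pi}$ fixes $\mathbf{e}$ and $\mathbf{C}$, so $\mathbf{d}(\mathbf{H}\boldsymbol{\Phi}\mathbf{H})=\mathbf{H}\mathbf{d}(\boldsymbol{\Phi})$. This yields a standard consequence of symmetry.

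*C1*: If the input is elliptical up to sign, then $\boldsymbol{\Pi}\mathbf{d}(\boldsymbol{\Phi})$ and its negative have the same law. In particular, the CLS bias is zero whenever it exists.

### C. Hybrid Covariance Matrices

Let $\tilde{\mathbf{x}}_k=\mathbf{O}_k\mathbf{x}_k$, where the $\mathbf{O}_k$ are independent, uniformly distributed orthogonal matrices. A *hybrid* is a matrix $\boldsymbol{\Psi}$ obtained from $\boldsymbol{\Phi}$ by replacing a deterministic set of the $\mathbf{x}_k$ with $\tilde{\mathbf{x}}_k$ and deleting at most one term. We need inverse-moment bounds of the kind used in [12], uniformly over hybrids.

By the law of large numbers, there is an $n_0\ge2$ such that, in any hybrid, the unweighted sum over a block of $n_0$ consecutive indices dominates $\mathbf{I}$ with probability at least $1/2$. Suppose $1-\lambda\le1/n_0$, and group successive blocks into epochs of $B=\lceil 1/(n_0(1-\lambda))\rceil$ blocks. Call an epoch good if at least $B/4$ of its blocks dominate $\mathbf{I}$. The epochs are independent and, by Hoeffding's inequality, each is bad with probability at most $e^{-B/8}$.

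We have $\lambda^{n_0B}\ge\lambda^{2/(1-\lambda)}\ge1/16$. Hence, $\boldsymbol{\Psi}\succeq16^{-j}(4n_0)^{-1}\mathbf{I}$ if epoch $j\ge1$ is good. Considering the first good epoch gives

$$E[\|\boldsymbol{\Psi}^{-1}\|^p]\le\sum_{j\ge1}(4n_016^j)^pe^{-(j-1)B/8}, \tag{8}$$

which is bounded as $\lambda\to1$ for each fixed $p$. Moreover, truncating the inputs at norm $s$ and using $\sum_k a_k^2\le1-\lambda$ gives

$$E\|\boldsymbol{\Psi}-\mathbf{I}\|\le s^2\sqrt{1-\lambda}+2E[\|\mathbf{x}\|^2 1_{\{\|\mathbf{x}\|>s\}}]+1-\lambda.$$

Write $M=\max\{1,\|\boldsymbol{\Psi}^{-1}\|\}$. These bounds, (5), $E[\mathbf{e}^\top\boldsymbol{\Psi}\mathbf{e}]\le\|\mathbf{e}\|^2$, and Hölder's inequality give the following.

*C2*: As $\lambda\to1$, $\boldsymbol{\Psi}\to\mathbf{I}$ in probability. For each fixed $p$, the $3/2$-moment of $M^p(1+\|\mathbf{d}(\boldsymbol{\Psi})\|)$ stays bounded. Both statements are uniform over hybrids and over $\nu\in[0,\infty]$.

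In particular, $\mathbf{b}$ exists for $\lambda$ close to one. By (6), uniformly in $\nu$,

$$\mathbf{b}=\mathbf{A}\mathbf{e}+o(1). \tag{9}$$

The leading term is the rCLS bias predicted in [1]. It vanishes for CLS, so we must examine the remainder.

## IV. BIAS OF rCLS

In this section, we expand the bias uniformly in the weight and then minimize over the weight. Limits are taken as $\lambda\to1$, with the input law and the constraints fixed.

### A. Leading Term

Suppose $\mathbf{x}$ is $t$-elliptical. By polarization, every homogeneous polynomial of degree $2,4,\dots,2t$ has the same expectation at $\mathbf{x}$ and at $\tilde{\mathbf{x}}$.

Let $\boldsymbol{\Psi}_k$ be the hybrid that uses $\mathbf{x}_j$ for $j<k$ and $\tilde{\mathbf{x}}_j$ for $j\ge k$. By *C1*, $\boldsymbol{\Pi}E[\mathbf{d}(\boldsymbol{\Psi}_0)]=\mathbf{0}$. Since $\boldsymbol{\Psi}_k\to\boldsymbol{\Phi}$ almost surely, *C2* gives $E[\mathbf{d}(\boldsymbol{\Psi}_k)]\to\mathbf{b}$.

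Delete term $k$ from $\boldsymbol{\Psi}_k$ to obtain $\boldsymbol{\Psi}_k^\circ$, and set $\mathbf{P}_k=\mathbf{P}(\boldsymbol{\Psi}_k^\circ)$ and $\mathbf{q}_k=\mathbf{e}-\mathbf{d}(\boldsymbol{\Psi}_k^\circ)$. These are independent of $(\mathbf{x}_k,\tilde{\mathbf{x}}_k)$. With $\psi(s)=s^t/(1+s)$, the increment in (7) equals

$$\sum_{j=0}^{t-1}(-\mathbf{z}^\top\mathbf{P}\mathbf{z})^j\mathbf{P}\mathbf{z}\mathbf{z}^\top\mathbf{q}+\mathbf{r}(\mathbf{z};\mathbf{P},\mathbf{q})$$

where

$$\mathbf{r}(\mathbf{z};\mathbf{P},\mathbf{q})=(-1)^t\psi(\mathbf{z}^\top\mathbf{P}\mathbf{z})\,\mathbf{P}\mathbf{z}\mathbf{z}^\top\mathbf{q}.$$

The polynomial terms have even degrees at most $2t$ and are integrable by *C2*. Their expectations cancel in $E[\mathbf{d}(\boldsymbol{\Psi}_{k+1})-\mathbf{d}(\boldsymbol{\Psi}_k)]$. Summing over $k$ yields

$$\boldsymbol{\Pi}\mathbf{b}=\boldsymbol{\Pi}\sum_{k\ge0}E\big[\mathbf{r}(\sqrt{a_k}\mathbf{x}_k;\mathbf{P}_k,\mathbf{q}_k)-\mathbf{r}(\sqrt{a_k}\tilde{\mathbf{x}}_k;\mathbf{P}_k,\mathbf{q}_k)\big]. \tag{10}$$

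Next, we replace $(\mathbf{P}_k,\mathbf{q}_k)$ with $(\mathbf{A},\bar{\mathbf{q}})$, where $\bar{\mathbf{q}}=(\mathbf{I}-\mathbf{A})\mathbf{e}$. The function $\psi$ is increasing, and $\psi(cs)\le c^t\psi(s)$ for $c\ge1$. Thus, with $M_k$ the value of $M$ for $\boldsymbol{\Psi}_k^\circ$,

$$\|\mathbf{r}(\mathbf{z};\mathbf{P}_k,\mathbf{q}_k)\|\le M_k^{t+1}\|\mathbf{q}_k\|\,\|\mathbf{z}\|^2\psi(\|\mathbf{z}\|^2).$$

Let $G_k$ be the event that $\boldsymbol{\Psi}_k^\circ$ satisfies the hypothesis of (6). On $G_k$, we have $\|\mathbf{P}_k-\mathbf{A}\|\le\delta$, $\|\mathbf{q}_k-\bar{\mathbf{q}}\|\le3\delta\|\mathbf{e}\|$, and

$$|\psi(\mathbf{z}^\top\mathbf{P}_k\mathbf{z})-\psi(\mathbf{z}^\top\mathbf{A}\mathbf{z})|\le2^t\delta\,\psi(\|\mathbf{z}\|^2).$$

Consequently, for a constant $c$ depending only on $t$ and $\|\mathbf{e}\|$,

$$\|\mathbf{r}(\mathbf{z};\mathbf{P}_k,\mathbf{q}_k)-\mathbf{r}(\mathbf{z};\mathbf{A},\bar{\mathbf{q}})\|\le c\,\|\mathbf{z}\|^2\psi(\|\mathbf{z}\|^2)\big[\delta+M_k^{t+1}(1+\|\mathbf{q}_k\|)1_{G_k^c}\big].$$

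The bracket is independent of sample $k$. By *C2*, its expectation is $\delta+o(1)$, uniformly in $k$ and $\nu$. Since $\delta$ is arbitrary, the replacement changes (10) by $o(\Delta_t)$, where

$$\Delta_t=\sum_{k\ge0}E\left[\frac{(a_k\|\mathbf{x}\|^2)^{t+1}}{1+a_k\|\mathbf{x}\|^2}\right].$$

After the replacement, the terms containing $\tilde{\mathbf{x}}_k$ vanish, because $\mathbf{r}(\mathbf{H}\mathbf{z};\mathbf{A},\bar{\mathbf{q}})=\mathbf{H}\mathbf{r}(\mathbf{z};\mathbf{A},\bar{\mathbf{q}})$ and $\boldsymbol{\Pi}\mathbf{H}=-\boldsymbol{\Pi}$. Therefore, uniformly in $\nu$,

$$\boldsymbol{\Pi}\mathbf{b}=(-1)^t\sum_{k\ge0}a_k^{t+1}E\left[\frac{(\mathbf{x}^\top\mathbf{A}\mathbf{x})^t\,\boldsymbol{\Pi}\mathbf{x}\mathbf{x}^\top\bar{\mathbf{q}}}{1+a_k\mathbf{x}^\top\mathbf{A}\mathbf{x}}\right]+o(\Delta_t). \tag{11}$$

Now suppose also that $E[\|\mathbf{x}\|^{2t+2}]<\infty$. Since

$$\sum_k a_k^{t+1}=\frac{(1-\lambda)^{t+1}}{1-\lambda^{t+1}}\sim\frac{(1-\lambda)^t}{t+1},$$

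we have $\Delta_t=O((1-\lambda)^t)$. Dropping the denominator in (11) changes each expectation by at most $\|\mathbf{e}\|E[\|\mathbf{x}\|^{2t+2}\min\{1,(1-\lambda)\|\mathbf{x}\|^2\}]=o(1)$. We have proved the following.

*Theorem 1*: Assume *A1*–*A2*, and let the input be $t$-elliptical with $E[\|\mathbf{x}\|^{2t+2}]<\infty$. Then, uniformly in $\mu\in[0,\infty]$,

$$\boldsymbol{\Pi}\mathbf{b}=\frac{(-1)^t(1-\lambda)^t}{t+1}\big[\boldsymbol{\beta}(\nu)+o(1)\big],\qquad \boldsymbol{\beta}(\nu)=\boldsymbol{\Pi}E[(\mathbf{x}^\top\mathbf{A}\mathbf{x})^t\mathbf{x}\mathbf{x}^\top](\mathbf{I}-\mathbf{A})\mathbf{e}. \tag{12}$$

### B. Best Weight

Suppose $\boldsymbol{\beta}(\infty)\ne\mathbf{0}$, so that $\mathbf{e}\ne\mathbf{0}$. Given $\delta>0$, choose $\nu_0$ such that $\|\boldsymbol{\beta}(\nu)\|\ge\|\boldsymbol{\beta}(\infty)\|-\delta$ for $\nu\ge\nu_0$. In this range, (12) bounds $\|\mathbf{b}\|\ge\|\boldsymbol{\Pi}\mathbf{b}\|$ from below. For $\nu\le\nu_0$, (9) gives

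$$\|\mathbf{b}\|\ge\frac{\|\mathbf{e}\|}{1+\nu_0\|\mathbf{C}\|^2}-o(1),$$

which stays away from zero. Finally, $\mathbf{b}=\boldsymbol{\Pi}\mathbf{b}$ for CLS. Letting $\delta\to0$ gives a sharp lower bound.

*Theorem 2*: Under the hypotheses of Theorem 1, if $\boldsymbol{\beta}(\infty)\ne\mathbf{0}$, then

$$\inf_{0\le\mu\le\infty}\|\mathbf{b}\|\sim\frac{\|\boldsymbol{\beta}(\infty)\|}{t+1}(1-\lambda)^t, \tag{13}$$

and CLS attains this value asymptotically.

## V. BIAS OF CLS

In this section, we set $\mu=\infty$. We show that the leading term is almost never zero, characterize the unbiased inputs, and treat finite alphabets at a fixed forgetting factor.

### A. Non-Vanishing of the Leading Term

Let the input have order $t$. We have

$$\boldsymbol{\beta}(\infty)=\boldsymbol{\Pi}\mathbf{T}\mathbf{e},\qquad \mathbf{T}=E[\|\boldsymbol{\Pi}\mathbf{x}\|^{2t}\mathbf{x}\mathbf{x}^\top].$$

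This is a rational function of $(\mathbf{C},\mathbf{f})$, so it is either identically zero or nonzero almost everywhere.

Suppose it is identically zero. Then $\boldsymbol{\Pi}\mathbf{T}(\mathbf{I}-\boldsymbol{\Pi})=\mathbf{0}$ for every orthogonal projector of rank $J$, so $\mathbf{T}$ commutes with $\boldsymbol{\Pi}$. For every skew-symmetric $\boldsymbol{\Omega}$, it follows that

$$\frac{d}{ds}E\big[(\mathbf{x}^\top e^{s\boldsymbol{\Omega}}\boldsymbol{\Pi}e^{-s\boldsymbol{\Omega}}\mathbf{x})^{t+1}\big]\Big|_{s=0}=(t+1)\,\mathrm{tr}\{\boldsymbol{\Omega}(\boldsymbol{\Pi}\mathbf{T}-\mathbf{T}\boldsymbol{\Pi})\}=0.$$

The rotation group is connected and acts transitively on these projectors. Hence, $E[\|\boldsymbol{\Pi}\mathbf{x}\|^{2t+2}]$ does not depend on $\boldsymbol{\Pi}$.

Up to a positive constant, this quantity is the average of $p(\boldsymbol{\theta})=E[(\boldsymbol{\theta}^\top\mathbf{x})^{2t+2}]$ over the unit vectors in the range of $\boldsymbol{\Pi}$. Averaging over the $J$-dimensional subspaces of a hyperplane shows that $p$ has the same average on the unit sphere of every hyperplane.

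The Funk transform is injective: an even continuous function on the unit sphere whose average over every such subsphere is zero must vanish [13]. (For $L=2$, this is immediate.) Thus, $p$ is constant on the unit sphere, and the input is $(t+1)$-elliptical. This contradiction proves that $\boldsymbol{\beta}(\infty)\ne\mathbf{0}$ almost everywhere.

### B. Unbiased Inputs

Carleman's condition requires that all moments be finite and that

$$\sum_{j\ge1}\big(E[\|\mathbf{x}\|^{2j}]\big)^{-1/(2j)}=\infty. \tag{14}$$

It holds for bounded inputs and for inputs with exponential tails. A real random variable satisfying it is determined in law by its moments [14].

Suppose (14) holds and the input has no finite order. Then it is $t$-elliptical for every $t$. The variables $\sigma\boldsymbol{\theta}^\top\mathbf{x}$ with $\|\boldsymbol{\theta}\|=1$ have the same moments, and hence the same law. The characteristic function of $\sigma\mathbf{x}$ is therefore radial. Combining this with *C1*, Theorems 1 and 2, and Section V-A, and returning to a general $\mathbf{R}$, gives our main result.

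*Theorem 3*: Assume *A1*–*A2* and (14). Exactly one of the following holds.

1) The input is elliptical up to sign. The CLS bias is then zero for all $(\mathbf{C},\mathbf{f})$ whenever it exists, in particular for all $\lambda$ close to one.

2) The input has a finite order $t$. With $\mathbf{A}_\infty=\mathbf{U}(\mathbf{U}^\top\mathbf{R}\mathbf{U})^{-1}\mathbf{U}^\top$, the CLS bias is then

$$\mathbf{b}=\frac{(-1)^t(1-\lambda)^t}{t+1}E[(\mathbf{x}^\top\mathbf{A}_\infty\mathbf{x})^t\mathbf{A}_\infty\mathbf{x}\mathbf{x}^\top]\,\mathbf{e}+o((1-\lambda)^t). \tag{15}$$

For almost every $(\mathbf{C},\mathbf{f})$, the leading term is nonzero and the lower bound (13) holds.

The conclusions of case 2) hold for every input of order $t$, whether or not it satisfies (14).

### C. Finite Alphabets at a Fixed Forgetting Factor

Fix any $\lambda\in(0,1)$. Suppose the input takes, up to sign, finitely many values $\boldsymbol{\xi}_\ell$ of positive probability, which we call letters. Then

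$$\boldsymbol{\Phi}=\sum_\ell W_\ell\,\boldsymbol{\xi}_\ell\boldsymbol{\xi}_\ell^\top$$

where $W_\ell$ is the sum of the $a_k$ over the occurrences of letter $\ell$. Let $S$ range over the linearly independent sets of $J$ letters. Write $\boldsymbol{\Xi}_S$ for the matrix of these letters and $W_S=\prod_{\ell\in S}W_\ell$.

We use only two properties of the stationary input process. Both follow from *A1*.

*F1*: The age $k^*$ by which every letter has occurred has finite mean.

*F2*: There are a set $S_0$ and a number $p_0>0$ such that, for each $k\ge J$, the following has probability at least $p_0^k$: the latest $J$ inputs are the letters of $S_0$, and the latest $k$ inputs all belong to $S_0$.

They also hold for a tapped delay line fed with i.i.d. zero-mean nonconstant symbols from a finite set. In that case, *F1* follows from the independence of disjoint windows. For *F2*, let $a$ be a symbol of largest modulus and let $a'\ne a$ be another symbol. If $J=1$, repeat $a$. Otherwise, repeat the length-$J$ pattern $(a',a,\dots,a)$. Its $J$ windows have a minor equal to $\pm(a'-a)^{J-1}((J-1)a+a')$, which vanishes only if $J=2$ and $a'=-a$. In that case, repeat $(a,a,-a,-a)$.

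Call $\mathbf{U}$ generic if every $\boldsymbol{\Xi}_S^\top\mathbf{U}$ is nonsingular. By Jacobi's formula for least squares [15], $\mathbf{d}(\boldsymbol{\Phi})$ is a convex combination of the vectors $\mathbf{U}(\boldsymbol{\Xi}_S^\top\mathbf{U})^{-1}\boldsymbol{\Xi}_S^\top\mathbf{e}$ for which the inverse exists. Hence, $\mathbf{b}$ always exists, and dominated convergence makes it continuous at generic constraints.

Choose orthonormal vectors $\mathbf{u}_1,\dots,\mathbf{u}_{J+1}$ whose first $J$ form a generic matrix. Consider the constraints given by

$$\mathbf{u}(\varphi)=\mathbf{u}_J\cos\varphi+\mathbf{u}_{J+1}\sin\varphi,\qquad \mathbf{U}(\varphi)=[\mathbf{u}_1,\dots,\mathbf{u}_{J-1},\mathbf{u}(\varphi)],\qquad \mathbf{e}=\mathbf{u}'(\varphi).$$

We have $\det(\boldsymbol{\Xi}_S^\top\mathbf{U}(\varphi))=r_S\cos(\varphi-\varphi_S)$ with $r_S\ne0$. Thus, all but finitely many $\varphi\in[0,\pi)$ are generic. Differentiating $Q(\varphi)=\det(\mathbf{U}^\top\boldsymbol{\Phi}\mathbf{U})$ gives

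$$(\ln Q)'=2\,\mathbf{u}^\top\mathbf{d}(\boldsymbol{\Phi}). \tag{16}$$

By the Cauchy–Binet formula, $Q(\varphi)$ is proportional to $1+\mathrm{Re}(\gamma e^{-2i\varphi})$, where

$$\gamma=\sum_S\pi_Sz_S,\qquad z_S=e^{2i\varphi_S},\qquad \pi_S=\frac{W_Sr_S^2}{\sum_{S'}W_{S'}r_{S'}^2}.$$

Since $Q>0$, we have $|\gamma|<1$. Define $\omega$ in the open unit disk by $\gamma=2\omega/(1+|\omega|^2)$. Then

$$Q(\varphi)\propto|1+\omega e^{-2i\varphi}|^2,\qquad 1-|\gamma|=\frac{(1-|\omega|)^2}{1+|\omega|^2}. \tag{17}$$

The integral of $|(\ln Q)'|$ over $[0,\pi]$ is $2\ln(\max Q/\min Q)$. It has finite expectation by *F1*, because $\boldsymbol{\Phi}$ is bounded and dominates a fixed positive multiple of $\lambda^{k^*}\mathbf{I}$. Expanding $\ln Q$ from (17) in a Fourier series and applying Fubini's theorem to (16) gives

$$\frac1\pi\int_0^\pi\mathbf{u}(\varphi)^\top\mathbf{b}(\varphi)\,e^{2in\varphi}\,d\varphi=i(-1)^nE[\omega^n],\qquad n\ge1. \tag{18}$$

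It remains to show that $E[\omega^n]\ne0$ for some $n$.

First, $\omega$ can approach the unit circle only in narrow cusps around the points $z_S$. Merge equal points $z_S$, obtaining $m\ge2$ distinct points $z_j$ with weights $\pi_j$ and minimum separation $\delta_0$. If $z$ is the point of largest weight, then

$$1-|\gamma|^2=\sum_{j<l}\pi_j\pi_l|z_j-z_l|^2\ge\frac{\delta_0}{m}|\gamma-z|.$$

As $\omega$ and $\gamma$ have the same argument, (17) gives a deterministic $c_1\ge1$ such that, for $\omega\ne0$,

$$\big|\omega/|\omega|-z\big|\le c_1(1-|\omega|)^2. \tag{19}$$

Second, $\omega$ enters these cusps with at least polynomial probability. On the event in *F2*, letters in $S_0$ have $W_\ell\ge a_{J-1}$, while all others have $W_\ell\le\lambda^k$. Hence, $1-\pi_{S_0}=O(\lambda^k)$, and (17) gives $(1-|\omega|)^2=O(\lambda^k)$. Taking $k$ proportional to $\ln n$, we obtain a constant $c_2$ such that, for all large $n$,

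$$\Pr\{1-|\omega|\le1/n\}\ge n^{-c_2}. \tag{20}$$

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $n$ with $|z_S^n-1|\le1/4$ for all $S$. Fix such an $n$. If $(1-|\omega|)^2\le1/(4c_1n)$, then (19) gives $|(\omega/|\omega|)^n-1|\le1/2$, so $\mathrm{Re}\,\omega^n\ge|\omega|^n/2$. Otherwise, $|\omega|^n\le\exp(-\sqrt{n/(4c_1)})$. Using (20) and $(1-1/n)^n\ge1/4$, we conclude that, for large $n$ of this kind,

$$\mathrm{Re}\,E[\omega^n]\ge\tfrac18n^{-c_2}-\exp\big(-\sqrt{n/(4c_1)}\big)>0.$$

By (18), the bias is nonzero on a set of angles of positive measure. This set contains a generic angle, where $\mathbf{b}$ is continuous in $(\mathbf{C},\mathbf{f})$. We have proved the following.

*Theorem 4*: Assume *A2*. Let the input either satisfy *A1* and take finitely many values, or be a tapped delay line of i.i.d. zero-mean nonconstant symbols from a finite set. For every $\lambda\in(0,1)$ and every $1\le K<L$, the CLS bias is nonzero on a nonempty open set of pairs $(\mathbf{C},\mathbf{f})$.

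## VI. EXAMPLES

The following examples, all for CLS under *A1*–*A2*, show how small and how large the bias can be.

### A. Independent Entries

Let $\mathbf{x}$ have independent unit-variance entries with a common excess kurtosis $\kappa\ne0$. Then $E[(\boldsymbol{\theta}^\top\mathbf{x})^4]=3\|\boldsymbol{\theta}\|^4+\kappa\sum_j\theta_j^4$, so the order is one. Direct calculation gives $\mathbf{T}=J\mathbf{I}+2\boldsymbol{\Pi}+\kappa\,\mathrm{diag}(\boldsymbol{\Pi})$, where $\mathrm{diag}(\boldsymbol{\Pi})$ is the diagonal part of $\boldsymbol{\Pi}$. Hence,

$$\mathbf{b}=-\frac{\kappa}{2}(1-\lambda)\,\boldsymbol{\Pi}\,\mathrm{diag}(\boldsymbol{\Pi})\,\mathbf{e}+o(1-\lambda).$$

This covers uniform entries ($\kappa=-6/5$) and binary entries ($\kappa=-2$). The squared bias is of smaller order than the $O(1-\lambda)$ mean-square deviation predicted in [1], so mean-square simulations would hardly reveal it. However, averaging the estimates over time or over independent filters does not reduce it.

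### B. Best Alphabets of a Given Size

Suppose an input with $N$ values has order $t$. We use the counting argument for spherical designs [16]. If $N<\binom{L+t-1}{t}$, some nonzero homogeneous polynomial $p$ of degree $t$ vanishes on the alphabet. Then $0=E[p(\mathbf{x})^2]=E[p(\tilde{\mathbf{x}})^2]>0$, a contradiction. Thus, $N\ge\binom{L+t-1}{t}$.

Conversely, by Carathéodory's theorem, the average of $\boldsymbol{\theta}^{\otimes2t}$ over the unit sphere is a convex combination of at most $\binom{L+2t-1}{2t}+1$ tensors $\boldsymbol{\theta}_j^{\otimes2t}$ with $\|\boldsymbol{\theta}_j\|=1$. Draw $\mathbf{x}=\pm\sqrt L\,\boldsymbol{\theta}_j$ with these weights and a uniform sign. Since $\|\mathbf{x}\|$ is constant, its lower even moments are also spherical. Its order is therefore at least $t$.

Consequently, for fixed $L$, the largest exponent in (15) attainable with $N$ input values is $\Theta(N^{1/(L-1)})$.

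### C. Slowly Decaying Bias

Fix constraints with $\mathbf{e}\ne\mathbf{0}$ and a number $0<\alpha<1$. Take a unit vector $\mathbf{u}$ in the range of $\boldsymbol{\Pi}$, and extend $\mathbf{n}_1=(\mathbf{u}+\mathbf{e}/\|\mathbf{e}\|)/\sqrt2$ to an orthonormal basis $\mathbf{n}_1,\dots,\mathbf{n}_L$. Let $\zeta$ be symmetric with $\Pr\{\zeta^2>s\}=(s_0/s)^{1+\alpha}$ for $s\ge s_0=\alpha/(1+\alpha)$, so that $E[\zeta^2]=1$.

Choose $j\in\{1,\dots,L\}$ uniformly. Set $\mathbf{x}=\sqrt L\,\zeta\mathbf{n}_1$ if $j=1$, and $\mathbf{x}=\pm\sqrt L\,\mathbf{n}_j$ with a uniform sign otherwise. Then $\mathbf{R}=\mathbf{I}$, and (11) with $t=1$ gives

$$\mathbf{b}=-\frac{\|\mathbf{e}\|}{L}\sum_kE\left[\frac{(a_kL\zeta^2/2)^2}{1+a_kL\zeta^2/2}\right]\mathbf{u}+O(1-\lambda)+o(\Delta_1).$$

A change of variable shows that

$$E\left[\frac{(a\zeta^2)^2}{1+a\zeta^2}\right]=(1+\alpha)(as_0)^{1+\alpha}\int_{as_0}^\infty\frac{s^{-\alpha}}{1+s}\,ds,$$

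and the integral has a finite positive limit as $a\to0$. Hence, $\Delta_1=O((1-\lambda)^\alpha)$ and, for some $c>0$,

$$\|\mathbf{b}\|\sim c\,(1-\lambda)^\alpha.$$

Thus, under *A1*–*A2* alone, the $o(1)$ in (9) cannot be improved to any power of $1-\lambda$. For $\alpha<1/2$, the squared bias exceeds the entire mean-square deviation predicted in [1] by an unbounded factor.

### D. Unbiasedness at Prescribed Forgetting Factors

Let $K=L-1$ and fix $\lambda_1,\dots,\lambda_m\in(0,1)$. We construct a non-elliptical input for which CLS is unbiased for all constraints at these values.

Let $\chi_0(\|\boldsymbol{\xi}\|)$ be the characteristic function of the spherical Student law with five degrees of freedom and covariance $\mathbf{I}$. Choose linearly independent smooth real functions $\rho_1,\dots,\rho_{m+1}$ supported in $(1,2)$. The inverse Fourier transform of $\rho_l(|r|)$ on $\mathbb{R}$ has integral zero and decays rapidly, so it is bounded by a multiple of the one-dimensional Student density. Therefore, for small $\mathbf{c}\in\mathbb{R}^{m+1}$,

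$$\chi_{\mathbf{c}}(r)=\chi_0(|r|)+\sum_lc_l\rho_l(|r|)$$

is the characteristic function of a unit-variance variable $\zeta$. Put $\phi_{\mathbf{c}}(s)=E[e^{-s\zeta^2}]$. For i.i.d. copies $\zeta_k$ and $\lambda=\lambda_j$, define

$$F_j(\mathbf{c})=E\Big[\ln\sum_ka_k\zeta_k^2\Big]=\int_0^\infty\Big(e^{-s}-\prod_k\phi_{\mathbf{c}}(a_ks)\Big)\frac{ds}{s}.$$

The function $\phi_{\mathbf{c}}$ is affine in $\mathbf{c}$. For small complex $\mathbf{c}$, the density bound and the zero integrals give $|\phi_{\mathbf{c}}-\phi_{\mathbf{0}}|\le\frac12\min\{\phi_{\mathbf{0}},1-\phi_{\mathbf{0}}\}$. It follows that

$$|\phi_{\mathbf{c}}(s)|\le\min\{1,\mathrm{const}\cdot s^{-1/2}\},\qquad |1-\phi_{\mathbf{c}}(s)|\le 3s/2. \tag{21}$$

Thus, the integrals converge uniformly, and $(F_1,\dots,F_m)$ is analytic near $\mathbf{0}$. In any small real ball about $\mathbf{0}$, apply the constant-rank theorem at a point where the derivative has maximal rank. Since there are $m+1$ variables, we obtain a smooth injective curve $\mathbf{c}(\tau)$ in the ball, defined near $\tau=0$, on which every $F_j$ is constant. Set

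$$\chi(\boldsymbol{\xi})=\chi_0(\|\boldsymbol{\xi}\|)+\sum_lc_l\big(\tau_0\xi_1^2/\|\boldsymbol{\xi}\|^2\big)\rho_l(\|\boldsymbol{\xi}\|).$$

The added term is smooth, even, and supported in a fixed shell. Choosing first the ball and then $\tau_0>0$ small makes its derivatives up to order $L+6$ as small as desired. Its inverse Fourier transform is then bounded by half the Student density, which is comparable to $(1+\|\mathbf{x}\|)^{-L-5}$. Hence, $\chi$ is the characteristic function of a symmetric input. The covariance is $\mathbf{I}$ because $\chi=\chi_0$ near the origin. The input is not elliptical because $\chi$ is not radial.

For unit $\boldsymbol{\theta}$, the variable $\boldsymbol{\theta}^\top\mathbf{x}$ has characteristic function $\chi_{\mathbf{c}(\tau_0\theta_1^2)}$. Therefore, $E[\ln\boldsymbol{\theta}^\top\boldsymbol{\Phi}\boldsymbol{\theta}]$ is constant on the sphere at each $\lambda_j$. With $\boldsymbol{\Pi}=\boldsymbol{\theta}\boldsymbol{\theta}^\top$, the derivative of $\ln\boldsymbol{\theta}^\top\boldsymbol{\Phi}\boldsymbol{\theta}$ in the tangent direction $\mathbf{e}$ is $2\boldsymbol{\theta}^\top\mathbf{d}(\boldsymbol{\Phi})$.

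These derivatives are uniformly integrable. Indeed, $\|\mathbf{d}\|^2\le\mathbf{e}^\top\boldsymbol{\Phi}\mathbf{e}/\boldsymbol{\theta}^\top\boldsymbol{\Phi}\boldsymbol{\theta}$, while (21) bounds

$$E[(\boldsymbol{\theta}^\top\boldsymbol{\Phi}\boldsymbol{\theta})^{-3}]=\frac12\int_0^\infty s^2\prod_k\phi_{\mathbf{c}}(a_ks)\,ds$$

uniformly in $\boldsymbol{\theta}$. Hölder's inequality then bounds $E[\|\mathbf{d}\|^{3/2}]$. Differentiating under the expectation gives $\mathbf{b}=\mathbf{0}$ for all $(\mathbf{C},\mathbf{f})$ at $\lambda_1,\dots,\lambda_m$. In particular, Theorem 4 does not extend to all non-elliptical inputs.

## VII. CONCLUSION

We have shown that, among i.i.d. inputs satisfying Carleman's condition, CLS is unbiased for all constraints and all forgetting factors near one exactly when the input is elliptical up to sign. For the other inputs in this class and almost all constraints, the first non-elliptical even moment fixes the order and leading coefficient of the bias, and the method of weighting improves neither. With an i.i.d. finite-alphabet input, some constraints produce a bias at every forgetting factor.

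Two questions remain open. We do not know whether Carleman's condition can be removed from the characterization. We also do not know whether the example of Section VI-D, which has polynomial tails and one free parameter, has a counterpart with light tails or fewer constraints.
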